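# Dynamic Empirical Risk Minimization without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mavrothalassitis et al. (2024) showed that for smooth, strongly convex losses, an empirical risk minimizer can be kept up to date much more cheaply than by solving each new problem from scratch. In this paper we determine the cost of this task for general Lipschitz convex losses, under both insertions and deletions. We first explain why standard variance reduction fails without smoothness. We then give a method that maintains an $\epsilon$-optimal solution for $n$ losses in $\mathbb R^d$ with $\tilde O(\min\{\sqrt d,1/\epsilon\}/(n\epsilon^2))$ amortized subgradient evaluations per update, against an adaptive adversary. A lower bound for all randomized algorithms shows that this is optimal up to logarithmic factors when $d\gtrsim\ln(1/\epsilon)$ and $\epsilon\ge\sqrt{\min\{d,n\}}/n$. At the statistical accuracy $\epsilon=1/\sqrt n$, an update therefore costs $\tilde\Theta(\sqrt{\min\{d,n\}})$ evaluations.

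## 1 Introduction

We study empirical risk minimization (ERM) on a data set that changes over time. Let $\mathcal P\subset\mathbb R^d$ be a compact convex set that contains $0$ and has Euclidean diameter at most $1$. A *loss* is a convex function $f$ on $\mathcal P$. An oracle call at $x\in\mathcal P$ returns $f(x)$ and a fixed subgradient $\nabla f(x)$ with $\|\nabla f(x)\|\le1$. Other diameters and Lipschitz constants only rescale the accuracy.

The data sets $S_0,S_1,\dots,S_n$ each contain at least $n$ losses, and each arises from its predecessor by one insertion or deletion. At time $k$ the algorithm may call the oracle of any loss that has appeared so far. It must then output an $\epsilon$-optimal point $\hat x_k\in\mathcal P$, meaning that
$$F_k(\hat x_k)-\min_{x\in\mathcal P}F_k(x)\le\epsilon,\qquad F_k=\frac1{|S_k|}\sum_{f\in S_k}f .$$
The *cost per update* is the total number of calls divided by $n$. Longer sequences are handled in blocks of $n$ updates.

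Special cases have a long history. Cauwenberghs and Poggio (2000) update support vector machines under insertions and deletions, and Jiang et al. (2023) study the running time of dynamic least squares. In work on machine unlearning, Neel et al. (2021) handle smooth losses by taking full gradient steps after each update. Closest to us, Mavrothalassitis et al. (2024) study oracle complexity under insertions, calling the problem continual finite-sum minimization. Their results assume smoothness and strong convexity, and they leave the removal of strong convexity open. We remove both assumptions, allow deletions, and find the optimal dependence on $n$, $\epsilon$ and $d$.

### 1.1 Smooth Losses

Mavrothalassitis et al. minimize all $n$ prefix averages of a sequence of losses with $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradient calls. Their method builds on the estimator of Johnson and Zhang (2013). One stores an *anchor* $z$ and the vector $h=\nabla F(z)$, draws a loss $f$, and estimates $\nabla F(x)$ by
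$$h+a,\qquad a=\nabla f(x)-\nabla f(z).\tag{1}$$
Strong convexity keeps the minimizer near the anchor while the data change little. Smoothness then makes $\|a\|$ small, so a few samples suffice for each update.

### 1.2 General Convex Losses

For Lipschitz convex losses, the only general approach we know of is to restart. A solution stays accurate for about $\epsilon n$ updates, and stochastic gradient descent (SGD) finds a new one with $\tilde O(1/\epsilon^2)$ calls (Nemirovski et al., 2009). This costs $\tilde O(1/(n\epsilon^3))$ per update. Restarting a cutting plane method on $O(n)$ losses costs $\tilde O(d/\epsilon)$ per update. At $\epsilon=1/\sqrt n$, both bounds are at least $\sqrt n$.

The analysis of (1) does not extend. If $f_i(x)=|\langle g_i,x\rangle|$ for unit vectors $g_i$, then $\|a\|=2$ at $x=-z$ for generic $z$, however close $z$ is to the minimizer. We therefore measure $a$ only along the direction from $x$ to a comparator $u$. Write $B_f(u,z)=f(u)-f(z)-\langle\nabla f(z),u-z\rangle\ge0$. Then
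$$\langle\nabla f(x)-\nabla f(z),x-u\rangle=B_f(u,x)+B_f(x,z)-B_f(u,z).\tag{2}$$
Each $B_f$ is nonnegative. Hence the average absolute value of (2) over the data is controlled by how well the tangent planes of $F$ approximate $F$.

A nearly optimal anchor can still have a poor tangent plane. For $F(x)=\max\{x,0\}$ and any $z>0$, we have $B_F(-1/2,z)=1/2$. We will instead draw the anchor at random from the iterates of an earlier run of an online learner. Low regret forces the *average* of these tangent planes to be accurate, as in the accuracy certificates of Nemirovski et al. (2010).

Section 2 develops this into an algorithm and proves a matching lower bound. Section 3 lists the questions that remain.

## 2 Algorithms and Main Results

Our results show that the optimal cost per update is
$$\tilde\Theta\left(\frac{\min\{\sqrt d,\,1/\epsilon\}}{n\epsilon^2}\right),\tag{3}$$
where the hidden factors are polylogarithmic in $1/\epsilon$. The upper bound holds for all parameters. It comes from Theorem 2 when $d\le1/\epsilon^2$ and from restarted SGD otherwise. The lower bound is Theorem 5, which requires $d\gtrsim\ln(1/\epsilon)$ and $\epsilon\ge\sqrt{\min\{d,n\}}/n$.

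**Remark.** Applying the upper bound once for each doubling of the data set solves continual finite-sum minimization for Lipschitz convex losses with $\tilde O(\min\{\sqrt d,1/\epsilon\}\epsilon^{-2}\ln n)$ calls in total. Our lower bound uses only insertions, so it applies to that problem too.

### 2.1 An Online Learner with Expiring Curvature

We first need a learner for linear losses $\langle h+a_t,\cdot\rangle$, where $h$ is known in advance. Algorithm 1 follows a regularized leader and uses $h$ as a prediction of the next loss, a technique of Yang et al. (2011), Chiang et al. (2012), and Rakhlin and Sridharan (2013). It adds rank-one quadratic terms as in Hazan et al. (2007), but linearizes each term once the iterate has moved far from it.

> **Algorithm 1: Regularized Leader with Expiring Curvature**
>
> **Input:** $h\in\mathbb R^d$, $G>0$, $\eta\in(0,1]$, and a width $w$ (by default $G/\sqrt d$).
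>
> Set $\gamma=\eta/(2w)$, $\beta=2G^2/(\eta w)$, $\Phi_1(x)=\frac\beta2\|x\|^2+\langle h,x\rangle$, and $x_1=\arg\min_{\mathcal P}\Phi_1$. For $t=1,\dots,T$:
> 1. Predict $x_t$ and receive $a_t$. Create the *live* term $q_t(x)=\frac\gamma2\langle a_t,x-x_t\rangle^2$.
> 2. Set $\Psi_t=\Phi_t+q_t+\langle h+a_t,\cdot\rangle$ and $x_{t+1}=\arg\min_{\mathcal P}\Psi_t$.
> 3. Every live $q_s$ with $|\langle a_s,x_{t+1}-x_s\rangle|>w$ *expires*. Obtain $\Phi_{t+1}$ from $\Psi_t$ by replacing these terms with their tangent planes at $x_{t+1}$.

**Theorem 1.** *Suppose $\|a_t\|\le G$ for all $t$, and $\eta\|h\|\le G$. Then for every $u\in\mathcal P$,*
$$\sum_{t=1}^T\langle h+a_t,x_t-u\rangle\le\eta\sum_{t=1}^T|\langle a_t,x_t-u\rangle|+\frac1\eta\Big(\frac{G^2}w+wd\ln(1+T)+G\Big).$$
*For the default width, the last term is at most $4G\sqrt d\ln(2T)/\eta$.*

**Remark.** This is a bound of small-loss type, and we do not claim its rate as new. Sakaue (2026) obtains minimax small-loss bounds with a method that also adds a regularization term in each round. Our choice $\gamma w\propto\eta$ is modeled on the tuning there. We need signed losses and the prediction $h$, so we give a proof.

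**Proof.** Step 3 changes neither the value nor the gradient at $x_{t+1}$, so $x_t$ minimizes $\Phi_t$ over $\mathcal P$ for every $t$. It also minimizes $\Phi_t+q_t$, a quadratic whose Hessian $H_t$ satisfies $H_t\succeq\beta I$. Let $\phi_t=\Phi_t(x_t)-\langle h,x_t\rangle$. Then
$$\begin{aligned}\phi_{t+1}&=(\Phi_t+q_t)(x_{t+1})+\langle a_t,x_{t+1}\rangle\\&\ge\Phi_t(x_t)+\tfrac12\|x_{t+1}-x_t\|_{H_t}^2+\langle a_t,x_{t+1}\rangle\\&\ge\phi_t+\langle h+a_t,x_t\rangle-\tfrac12\|a_t\|^2_{H_t^{-1}}.\end{aligned}$$
Since $\phi_1\ge0$,
$$\sum_t\langle h+a_t,x_t\rangle\le\phi_{T+1}+\tfrac12\sum_t\|a_t\|^2_{H_t^{-1}}.\tag{4}$$

Let $\mathcal L$ index the terms that are live at the end. Replace them too by their tangent planes at $x_{T+1}$, which leaves the minimum of $\Phi_{T+1}$ unchanged. Every $q_s$ has now been replaced, at some point $x$, by
$$\tilde q_s(u)=\gamma\rho_s\langle a_s,u-x_s\rangle-\tfrac\gamma2\rho_s^2,\qquad\rho_s=\langle a_s,x-x_s\rangle .$$
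Strong convexity gives $\|x_{t+1}-x_t\|\le\|h+a_t\|/\beta\le2G/(\eta\beta)=w/G$. The offset $|\langle a_s,x_t-x_s\rangle|$ of a live term is at most $w$ before a step and grows by at most $w$ during it. So $|\rho_s|\le2w$ and $\gamma|\rho_s|\le\eta$.

We bound the minimum by the value at $u$, and use $\langle h,u-x_{T+1}\rangle\le G/\eta$. By (4), the regret is at most
$$\frac\beta2+\frac G\eta+\eta\sum_t|\langle a_t,x_t-u\rangle|+\frac12\sum_t\Big(\|a_t\|^2_{H_t^{-1}}-\gamma\rho_t^2\Big).$$

If $t\notin\mathcal L$, then $\gamma\rho_t^2\ge\gamma w^2=G^2/\beta\ge\|a_t\|^2_{H_t^{-1}}$, so its term in the last sum is nonpositive. For the other terms, set $A_t=\beta I+\gamma\sum_{s\in\mathcal L,s\le t}a_sa_s^\top\preceq H_t$. For $t\in\mathcal L$,
$$\gamma\|a_t\|^2_{H_t^{-1}}\le\gamma\|a_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}.$$
These logarithms sum to at most $d\ln(1+T)$, because $\gamma G^2/\beta\le1$. Substituting $\beta$ and $\gamma$ gives the claim. ∎

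### 2.2 Variance Reduction for Dynamic ERM

Let $\mathrm{TV}(S,S')$ be the total variation distance between the uniform distributions on two data sets. Note that $\mathrm{TV}(S_k,S_{k'})\le|k-k'|/n$.

Algorithm 2 takes a list of anchors $Z$ and a vector $h$ computed for an old data set $S$, and produces such a pair for a new data set $S'$. It never computes a full gradient. The vector $h$ is updated recursively, as in Nguyen et al. (2017).

> **Algorithm 2: Refine$(Z,h,S,S',\eta,T)$**
>
> Start Algorithm 1 with $h$, $G=2$ and $\eta$. For $t=1,\dots,T$:
> 1. Obtain $x_t$ from Algorithm 1, and draw $z_t$ uniformly from $Z$.
> 2. Independently draw $(f_t,f'_t)$ from a maximal coupling of the uniform distributions on $S$ and $S'$, so that $\Pr(f_t\ne f_t')=\mathrm{TV}(S,S')$.
> 3. Pass $a_t=\nabla f'_t(x_t)-\nabla f_t(z_t)$ to Algorithm 1.
>
> Return $Z'=(x_1,\dots,x_T)$ and $h'=h+\frac1T\sum_ta_t$.

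Algorithm 3 applies Refine on a dyadic schedule, so that errors accumulate over only logarithmically many calls. Such schedules are standard in dynamic algorithms (Bentley and Saxe, 1980), and Asi et al. (2021) use one for smooth variance reduction.

> **Algorithm 3: Dynamic ERM**
>
> **Input:** accuracy $\epsilon$ and failure probability $\delta$.
>
> Let $N$ be the largest power of two with $N\le n$, and let $C$ be a large absolute constant. Set
> $$J=\lceil\log_2(6/\epsilon)\rceil,\qquad\alpha_j=2^{1-j},\qquad\zeta=\frac{\alpha_J}{10^4(J+1)},$$
> $$R=C\sqrt d\ln\frac d{\epsilon\delta},\qquad\eta_j=\frac\zeta{\alpha_j},\qquad T_j=\Big\lceil\frac{R\alpha_j}{\zeta^2}\Big\rceil.$$
> Let $S^{(-1)}$ consist of the zero loss, with $Z^{(-1)}=(0)$ and $h^{(-1)}=0$. At time $k=0,\dots,n$:
> 1. For $j=0,\dots,J$, if $\max\{1,N/2^j\}$ divides $k$, *refresh level $j$*: set $S^{(j)}=S_k$ and
> $$(Z^{(j)},h^{(j)})=\mathrm{Refine}(Z^{(j-1)},h^{(j-1)},S^{(j-1)},S_k,\eta_j,T_j).$$
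> 2. Output the mean of the points in $Z^{(J)}$.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$. Algorithm 3 makes*
$$O\Big(\frac{\sqrt d}{\epsilon^2}\,\ln^3\frac1\epsilon\;\ln\frac d{\epsilon\delta}\Big)$$
*oracle calls in total. With probability at least $1-\delta$, all its outputs are $\epsilon$-optimal. This holds even if each update is chosen with knowledge of all the algorithm's past random choices.*

**Remark.** If Refine uses the width $w=G$, no term ever expires. The proof below then applies with $d$ in place of $\sqrt d$ in $R$, and each step of the learner is one rank-one update and one quadratic program over $\mathcal P$. At $\epsilon=1/\sqrt n$, this variant takes $\tilde O(d)$ such steps per update.

The proof needs two lemmas. The first is a deviation bound that is uniform over $\mathcal P$, with an additive term of order $\sqrt d$ where a covering argument would give $d$. It is proved in Appendix A. We write $\mathrm E_t$ for expectation given the past before step $t$.

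**Lemma 3.** *There is an absolute constant $C_0\ge16$ with the following property. Let $x_t\in\mathcal P$ be predictable, and let $a_t$ be adapted with $\|a_t\|\le2$. Define*
$$r_t(u)=\langle a_t,x_t-u\rangle,\qquad V(u)=\sum_{t=1}^T\mathrm E_t|r_t(u)|,\qquad M(u)=\sum_{t=1}^T\big(r_t(u)-\mathrm E_tr_t(u)\big).$$
*Let $\eta,p\in(0,1/3]$ and $R\ge C_0\sqrt d\ln(2T/p)$. With probability at least $1-3p$, every $u\in\mathcal P$ satisfies*
$$\sum_t|r_t(u)|\le8V(u)+R\qquad\text{and}\qquad|M(u)|\le45\eta V(u)+R/\eta .$$

The second lemma gives the invariant that Refine preserves. For a data set $S$, let $F$ be its average loss, $\nabla F$ the average of its subgradients, and $\Delta=F-\min_{\mathcal P}F$. For a list $Z$, let
$$\ell(u)=\frac1{|Z|}\sum_{z\in Z}\big(F(z)+\langle\nabla F(z),u-z\rangle\big).$$
We call $(Z,h)$ an *$(\alpha,\rho)$-summary* of $S$ if there is an affine function $e$ with gradient $h-\nabla\ell$ such that, for all $u\in\mathcal P$,
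$$F(u)-\ell(u)\le2\alpha\max\{1,\Delta(u)/\alpha\},\qquad|e(u)|\le\rho\max\{1,\Delta(u)/\alpha\}.$$

Primes denote the same objects for $S'$ and $Z'$. The function $F-F'$ is $2\,\mathrm{TV}(S,S')$-Lipschitz, so
$$|\Delta(u)-\Delta'(u)|\le2\,\mathrm{TV}(S,S').\tag{5}$$

**Lemma 4.** *Let $(Z,h)$ be a $(2\alpha,\rho)$-summary of $S$ with $\rho\le\alpha/10$, and let $\mathrm{TV}(S,S')\le\alpha/2$. Suppose that $\eta\le10^{-4}$, $\eta\|h\|\le2$ and $T\ge R/(\eta^2\alpha)$, with $R$ and $p$ as in Lemma 3. With probability at least $1-3p$, Refine returns an $(\alpha,\rho+1000\eta\alpha)$-summary of $S'$, and the mean of $Z'$ is $2\alpha$-optimal for $S'$.*

**Proof.** Let $\omega=\max\{1,\Delta'/\alpha\}$. By (5), $\Delta/(2\alpha)\le(\Delta'+\alpha)/(2\alpha)\le\omega$. The hypothesis therefore gives
$$F-\ell\le4\alpha\omega,\qquad|e|\le\rho\,\omega\qquad\text{on }\mathcal P.\tag{6}$$
Define
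$$\bar\Delta=\frac1T\sum_t\Delta'(x_t),\qquad\bar\omega=\frac1T\sum_t\omega(x_t),\qquad W(u)=\bar\Delta+\big(F'(u)-\ell'(u)\big).$$
Both parts of $W$ are nonnegative, and $\alpha\bar\omega\le\alpha+\bar\Delta$. We will bound $V$ in terms of $W$, and then $W$ in terms of $V$.

If $f_t=f_t'$ we can apply (2), and otherwise $|r_t(u)|\le2$. In both cases,
$$|r_t(u)|\le B_{f'_t}(u,x_t)+B_{f_t}(x_t,z_t)+B_{f_t}(u,z_t)+2\cdot\mathbf 1\{f_t\ne f'_t\}.$$
Take conditional expectations, average over $t$, and use (6):
$$\frac{V(u)}T\le F'(u)-\ell'(u)+4\alpha\bar\omega+4\alpha\omega(u)+\alpha\le4W(u)+9\alpha\omega(u).\tag{7}$$

Next, $\mathrm E_ta_t=\nabla F'(x_t)-\nabla\ell$, so $h+\mathrm E_ta_t=\nabla F'(x_t)+\nabla e$. Hence
$$\begin{aligned}W(u)-\Delta'(u)&=\frac1T\sum_t\langle\nabla F'(x_t),x_t-u\rangle\\&=\frac1T\sum_t\langle h+a_t,x_t-u\rangle-\frac{M(u)}T-\frac1T\sum_t\big(e(x_t)-e(u)\big).\end{aligned}$$
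Work on the event of Lemma 3. By Theorem 1,
$$\sum_t\langle h+a_t,x_t-u\rangle\le\eta\big(8V(u)+R\big)+\frac R{2\eta}\le8\eta V(u)+\frac R\eta .$$
Since $R/(\eta T)\le\eta\alpha$, it follows that
$$W(u)\le\alpha\omega(u)+53\eta V(u)/T+2\eta\alpha+\rho\big(\bar\omega+\omega(u)\big).$$
The last term is at most $(W(u)+2\alpha\omega(u))/10$. Inserting (7) gives
$$(0.9-212\eta)\,W(u)\le(1.2+479\eta)\,\alpha\omega(u),$$
and so $W\le2\alpha\omega$ on $\mathcal P$.

This implies $F'-\ell'\le2\alpha\omega$, the first condition of a summary. Taking $u$ to be a minimizer of $F'$ gives $\bar\Delta\le2\alpha$, so the mean of $Z'$ is $2\alpha$-optimal by convexity.

Finally, (7) gives $V/T\le17\alpha\omega$, and then Lemma 3 gives $|M|/T\le766\eta\alpha\omega$. The affine function $e'=e-M/T$ has gradient
$$h-\nabla\ell+\frac1T\sum_t(a_t-\mathrm E_ta_t)=h'-\nabla\ell',$$
and it satisfies $|e'|\le(\rho+1000\eta\alpha)\omega$. ∎

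**Proof of Theorem 2.** Level $j$ is refreshed at most $2^{j+1}$ times, and a refresh makes $2T_j\le4R\alpha_j/\zeta^2$ calls. The total is at most $16(J+1)R/\zeta^2$, which is the stated bound.

There are at most $2^{J+2}\le48/\epsilon$ refreshes. Set $p=\epsilon\delta/144$. Since $\ln T_j\le\ln C+O(\ln(d/(\epsilon\delta)))$, a large enough $C$ ensures $R\ge C_0\sqrt d\ln(2T_j/p)$ for all $j$.

We show by induction over the refreshes that level $j$ holds an $(\alpha_j,1000(j+1)\zeta)$-summary of $S^{(j)}$. This is trivial for $j=-1$. When level $j$ is refreshed at time $k$, the hypotheses of Lemma 4 hold with $\alpha=\alpha_j$:

- We have $\mathrm{TV}(S^{(j-1)},S_k)\le2^{-j}=\alpha_j/2$. This is automatic for $j=0$. For $j\ge1$, level $j-1$ was refreshed at most $N/2^j$ updates earlier.
- The error of level $j-1$ is $1000j\zeta\le\alpha_J/10\le\alpha_j/10$.
- We have $\eta_j\le10^{-4}/(J+1)$, $\|h^{(j-1)}\|\le2j$, and $T_j\ge R/(\eta_j^2\alpha_j)$.

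The inputs of a refresh are fixed before its samples are drawn, so Lemma 4 applies conditionally on the whole past. Since $\eta_j\alpha_j=\zeta$, the induction goes through except with total probability $3p\cdot48/\epsilon=\delta$.

Each output was $2\alpha_J$-optimal when level $J$ was last refreshed, at most $N/2^J$ updates earlier. By (5), its current error is at most $3\alpha_J\le\epsilon$. ∎

### 2.3 A Matching Lower Bound

We now show that the factor $\sqrt d$ is necessary. The initial losses contain many affine pieces hidden in random directions, a device familiar from static lower bounds (Woodworth and Srebro, 2016). Each batch of $O(\epsilon n)$ insertions moves the minimizer to a region where new pieces matter. The algorithm must then search the data for the losses that contain them.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le1/700$, $d\ge10^5\ln(1/\epsilon)$ and $n\ge\min\{\sqrt d,1/\epsilon\}/\epsilon$, and let $\mathcal P$ be the ball of diameter $1$. Suppose a randomized algorithm makes at most $Q$ calls, and each of its outputs is $\epsilon$-optimal with probability at least $1/2$, on every sequence with $|S_0|=n$ followed by $n$ insertions. Then*
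$$Q\ge\frac c{\epsilon^2}\min\Big\{\sqrt{\frac d{\ln(1/\epsilon)}},\ \frac1\epsilon\Big\}.$$

**Proof.** After rescaling, we may use the unit ball, $2$-Lipschitz losses, and accuracy $4\epsilon$. Set
$$m=\Big\lfloor\min\Big\{\frac d{10^5\ln(1/\epsilon)},\frac1{(700\epsilon)^2}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac1{700\epsilon\sqrt m}\Big\rfloor,\qquad K=\Big\lfloor\frac1{281\epsilon}\Big\rfloor,$$
$$\theta=\frac1{10\sqrt m},\qquad\nu=\Big\lfloor\frac n{mb}\Big\rfloor,\qquad A=\nu m\theta .$$
The hypotheses give $m,b,K,\nu\ge1$, $\epsilon n\ge1$, and $35\epsilon n\le A\le140\epsilon n$. Since $Kmb=\Omega(\sqrt m/\epsilon^2)$, it suffices to derive a contradiction from $Q\le Kmb/40$. We may assume that the algorithm is defined, and respects its budget, on every sequence of oracle answers.

*The instance.* Let $d'=\lfloor d/2\rfloor$. Split $mb$ indices into $m$ groups of size $b$. For $k\le K$ and $i\le m$, draw independently:

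- a vector $v_k$ with uniform entries $\pm1/\sqrt{d'}$ on the first $d'$ coordinates and zeros elsewhere;
- a vector $g_{k,i}$ of the same kind on the next $d'$ coordinates;
- an *owner* $o_{k,i}$, uniform in group $i$.

Define
$$\psi_{k,i}(x)=\theta\big(2\langle v_k,x\rangle-1\big)+\langle g_{k,i},x\rangle,\qquad f_j=\max\Big\{0,\max_{(k,i):\,o_{k,i}=j}\psi_{k,i}\Big\}.$$
The oracle breaks ties between pieces in a fixed order. The set $S_0$ contains $\nu$ copies of each $f_j$, padded with zero losses to size $n$.

In *phase* $k=1,\dots,K$ we insert $P=\lceil2A\rceil\le281\epsilon n$ copies of $\frac{2A}P\langle v_{k-1}-v_k,\cdot\rangle$, where $v_0=0$. Any remaining updates insert zero losses. Time $0$ counts as phase $0$. At the end of phase $k$ there are at most $2n$ losses, and their sum is
$$\Sigma_k(x)=\nu\sum_jf_j(x)-2A\langle v_k,x\rangle .$$

Call an event *rare* if its probability is at most $2e^{-d'/(3200m)}\le2\epsilon^{10}$. By Hoeffding's inequality, the following events are rare:

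- $|\langle v_k,x\rangle|>1/4$, for a point $x$ of the unit ball independent of $v_k$;
- $|\langle g_{k,i},x\rangle|>\theta/4$, for a point $x$ of the unit ball independent of $g_{k,i}$;
- $|\langle g_{k,i},g\rangle|>1/4$, where $g$ is a fixed sum of at most $m$ of the other vectors $g_{k',i'}$.

We will exclude at most $5(Q+1)Km\le\epsilon^{-6}$ rare events. Their total probability is below $1/10$.

*Future pieces are invisible.* In the *idealized run*, calls made during phase $k$ are answered as if the pieces $\psi_{k',i}$ with $k'>k$ were absent. Its query points in phase $k$ are independent of these pieces. Outside rare events, every such piece is at most $-\theta/4$ at every such point. In that case the real and idealized runs coincide.

*Few owners are found.* In the idealized run, some phase $k\ge1$ has at most $mb/40$ calls in expectation. Fix this $k$. Say that group $i$ is *found* if a copy of $f_{o_{k,i}}$ is queried during phase $k$.

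Consider the idealized run with the piece $\psi_{k,i}$ deleted. It is independent of $(o_{k,i},g_{k,i})$, and through phase $k$ it agrees with the idealized run until group $i$ is found. Condition on it, and suppose it queries $r$ distinct members of group $i$ during phase $k$. Then group $i$ is found with probability $r/b$. The expected number of calls to this group in phase $k$ of the idealized run is at least
$$\sum_{l=1}^r\Big(1-\frac{l-1}b\Big)\ge\frac r2 .$$
So the expected number of found groups is at most $(2/b)(mb/40)=m/20$. By Markov's inequality, with probability at least $9/10$ at least $m/2$ groups are not found.

*The output is poor.* Let $\hat x$ be the output at the end of phase $k$, and let $s=\langle v_k,\hat x\rangle\le1$. If group $i$ is not found, then $\hat x$ equals the output of the run with $\psi_{k,i}$ deleted. Outside rare events, we then have $|\langle g_{k,i},\hat x\rangle|\le\theta/4$. Different groups have different owners and every $f_j$ is nonnegative. Hence, when at least $m/2$ groups are not found,
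$$\Sigma_k(\hat x)\ge\frac A2\max\Big\{2s-\frac54,\,0\Big\}-2As\ge-As-\frac58A\ge-1.625A .$$

*A better point exists.* Let $y=-2\theta\sum_ig_{k,i}$ and $u=0.95v_k+y$. Outside rare events, for all $i$ and all $k'\ne k$,
$$\langle g_{k,i},y\rangle\in[-2.5\theta,-1.5\theta],\qquad|\langle g_{k',i},y\rangle|\le\theta/2,\qquad|\langle v_{k'},v_k\rangle|\le1/4 .$$
Then $\|y\|^2\le5m\theta^2=0.05$, so $\|u\|\le1$. Every piece is negative at $u$, so $\Sigma_k(u)=-1.9A$.

With probability at least $4/5$, the error of $\hat x$ is therefore at least $0.275A/(2n)>4\epsilon$. By averaging, the same holds for some fixed instance. This is the required contradiction. ∎

## 3 Conclusions and Open Problems

We have determined the number of subgradient evaluations needed to maintain an empirical risk minimizer for Lipschitz convex losses. Up to logarithmic factors, following the solution through $n$ updates costs $\min\{\sqrt d,1/\epsilon\}$ times as much as one run of SGD. Deletions and adaptively chosen updates add nothing to this rate.

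Our lower bound does not cover accuracies below $\sqrt{\min\{d,n\}}/n$ or dimensions of order smaller than $\ln(1/\epsilon)$, and we do not claim that (3) is optimal there. We have also not determined the best rate for nonsmooth losses that are strongly convex. Finally, our cost is amortized, and the algorithm may query a loss after its deletion. It would be useful to bound the cost of every single update, and to combine the method with a formal unlearning guarantee.

## Appendix A: Proof of Lemma 3

*The first inequality.* We apply the Gaussian margin argument of Langford and Shawe-Taylor (2002) at every margin, and then integrate over the margin.

Let $c=\sqrt{128\ln(2T)}$. For $\theta\in(0,2]$ and $v\in\mathbb R^d$, set $\sigma=\theta/c$ and
$$X_t(v)=\mathbf 1\{|r_t(v)|\ge\theta/2\},\qquad D_\theta(v)=\sum_t\big(X_t(v)-2\mathrm E_tX_t(v)\big).$$
Since $\mathrm E_te^{X_t(v)}\le e^{2\mathrm E_tX_t(v)}$, we have $\mathrm Ee^{D_\theta(v)}\le1$. Let $\mu_\theta=\mathcal N(0,(\sigma^2+1/d)I)$ and $Y_\theta=\ln\int e^{D_\theta}d\mu_\theta$. Then $\mathrm Ee^{Y_\theta}\le1$.

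For $\|u\|\le1$, the Donsker–Varadhan inequality and the formula for the divergence between two Gaussians give
$$\mathrm E_{v\sim\mathcal N(u,\sigma^2I)}D_\theta(v)\le Y_\theta+\mathrm{KL}\big(\mathcal N(u,\sigma^2I)\,\|\,\mu_\theta\big)\le Y_\theta+\frac d2\ln\Big(1+\frac{c^2}{d\theta^2}\Big).$$

For any value of $a_t$, the difference $r_t(v)-r_t(u)$ is a centered Gaussian with variance at most $4\sigma^2$. Its absolute value exceeds $\theta/4$ with probability at most $2e^{-c^2/128}=1/T$. Hence
$$\mathbf 1\{|r_t(u)|\ge\theta\}-\frac1T\le\mathrm E_vX_t(v)\le\mathbf 1\{|r_t(u)|\ge\theta/4\}+\frac1T .$$
Combining the last two displays,
$$\sum_t\mathbf 1\{|r_t(u)|\ge\theta\}\le2\sum_t\mathrm E_t\mathbf 1\{|r_t(u)|\ge\theta/4\}+3+Y_\theta+\frac d2\ln\Big(1+\frac{c^2}{d\theta^2}\Big).$$

Integrate over $\theta\in(0,2]$. We have $|r_t|\le2$ on $\mathcal P$, and $\int_0^\infty\ln(1+\lambda^2/\theta^2)\,d\theta=\pi\lambda$ for $\lambda>0$. So for all $u\in\mathcal P$,
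$$\sum_t|r_t(u)|\le8V(u)+6+\frac{\pi c\sqrt d}2+\int_0^2Y_\theta\,d\theta .$$
Jensen's inequality gives $\mathrm E\exp(\frac12\int_0^2Y_\theta\,d\theta)\le1$. With probability at least $1-p$, we therefore have, for all $u\in\mathcal P$,
$$\sum_t|r_t(u)|\le8V(u)+R_1,\qquad R_1=6+\frac{\pi c\sqrt d}2+2\ln\frac1p.\tag{8}$$

*The second inequality.* We run an auxiliary learner on the noise, a device used by Nemirovski et al. (2009). The affine function $\xi_t=r_t-\mathrm E_tr_t$ satisfies $\|\nabla\xi_t\|\le4$, and $|\xi_t|\le4$ on $\mathcal P$.

Run Algorithm 1 with $h=0$, $G=8$ and $\eta$, and call its iterates $y_t$. In round $t$, give it the vector
$$b_t=\big(3\eta\,\mathrm{sign}(\xi_t(y_t))-1\big)\nabla\xi_t ,$$
which is a subgradient of the convex function $3\eta|\xi_t|-\xi_t$ at $y_t$. The sequence $y_t$ is predictable, and $|\langle b_t,y_t-u\rangle|\le2|\xi_t(y_t)|+2|\xi_t(u)|$. Let $R_2=32\sqrt d\ln(2T)$. Convexity and Theorem 1 give, for all $u\in\mathcal P$,
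$$\sum_t\big(3\eta|\xi_t(y_t)|-\xi_t(y_t)-3\eta|\xi_t(u)|+\xi_t(u)\big)\le2\eta\sum_t\big(|\xi_t(y_t)|+|\xi_t(u)|\big)+\frac{R_2}\eta .$$
Rearranging,
$$M(u)\le5\eta\sum_t|\xi_t(u)|+\frac{R_2}\eta+\sum_t\big(\xi_t(y_t)-\eta|\xi_t(y_t)|\big).\tag{9}$$

Put $s_t=\eta\,\xi_t(y_t)/4$. Then $\mathrm E_ts_t=0$ and $|s_t|\le\eta\le1/3$, so
$$e^{s_t-\eta|s_t|}\le e^{s_t-s_t^2}\le1+s_t .$$
By Markov's inequality, the last sum in (9) is at most $4\ln(1/p)/\eta$ with probability at least $1-p$. On the event (8) we also have $\sum_t|\xi_t(u)|\le9V(u)+R_1$. Therefore
$$M(u)\le45\eta V(u)+\frac{R_1+R_2+4\ln(1/p)}\eta .$$

The same argument applied to $-\xi_t$ bounds $-M(u)$. For a large enough absolute constant $C_0$, we have $R_1+R_2+4\ln(1/p)\le C_0\sqrt d\ln(2T/p)$. A union bound over the three events completes the proof. ∎
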